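# A short proof of field-of-values equivalence for block-triangular saddle-point preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loghin and Wathen showed that block-triangular preconditioners are field-of-values equivalent to a stable saddle-point matrix with coercive leading block. Their theorem requires a field-of-values equivalent Schur complement approximation, a large scaling parameter $\rho\ge\rho_0$, and a small relative error $\delta$ in the leading block. We give a short proof that replaces their Schur complement analysis by the identity $P^{-1}=(P^{-1}K)K^{-1}$. The proof covers $\delta\le(\rho\rho_0)^{-1/2}$, and the exponent of $\rho$ is optimal. The condition in their 2002 report, $\delta\le1/\rho_0$ for all $\rho\ge\rho_0$, is insufficient in the original inner product if $\rho_0$ depends only on the constants in the hypotheses. We show that it suffices in a rescaled inner product.

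## Contents

1. Introduction
2. Preliminaries
3. Saddle-point preconditioners
4. Applications
5. Conclusions

## 1 Introduction

A mixed finite element method produces, on each mesh, a linear system

$$K\mathbf u=\mathbf f,\qquad K=\begin{pmatrix}F&B^t\\ B&0\end{pmatrix}\in\mathbb R^{n\times n},\tag{1.1}$$

where $F$ need not be symmetric. The norm of the problem is given by $H=\operatorname{diag}(H_1,H_2)$, with $H_1,H_2$ symmetric and positive definite. We assume Babuška's stability conditions [3],

$$\max_{\mathbf w\ne0}\max_{\mathbf v\ne0}\frac{\mathbf w^tK\mathbf v}{\|\mathbf w\|_H\|\mathbf v\|_H}\le C_1,\qquad
\min_{\mathbf w\ne0}\max_{\mathbf v\ne0}\frac{\mathbf w^tK\mathbf v}{\|\mathbf w\|_H\|\mathbf v\|_H}\ge C_2,\tag{1.2}$$

together with coercivity of the leading block,

$$\mathbf x^tF\mathbf x\ge C_3\|\mathbf x\|_{H_1}^2\qquad\text{for all }\mathbf x.\tag{1.3}$$

The constants $C_1,C_2,C_3$ are positive and independent of $n$.

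For $\rho>0$ and nonsingular $P_1,P_2$, consider the left and right preconditioners

$$P_L=\begin{pmatrix}P_1&0\\ B&-\rho^{-1}P_2\end{pmatrix},\qquad
P_R=\begin{pmatrix}P_1&B^t\\ 0&-\rho^{-1}P_2\end{pmatrix}.\tag{1.4}$$

Here $P_1$ approximates $F$, and $P_2$ approximates $\widehat S=BP_1^{-1}B^t$. The main theorem of Loghin and Wathen [10, Thms 13, 14] says that these preconditioners are field-of-values (*FOV*) equivalent to $K$, provided that $P_2$ is *FOV*-equivalent to $\widehat S$, $\rho$ is large, and the relative error $\delta$ of $P_1$ is small enough. A GMRES bound independent of $n$ follows.

The difficulty lies in one off-diagonal block of the preconditioned matrix. This block contains $P_2^{-1}$, whose norm is not directly bounded by any hypothesis. The only proof of the general theorem known to us, that of [10], obtains the bound through Schur complements (Lemmas 7–9 there). It extracts an inf-sup condition for $B$ and uses the block inverse of $K$. It then proves positivity of $BF^{-1}B^t$ from the spectrum of a normal matrix, and passes to $\widehat S$ by Brezzi's theory [5]. The normal-matrix step can be shortened by the familiar substitution $\mathbf p=F\mathbf r$ in $\mathbf p^tF^{-1}\mathbf p$, but the passage from $B$ and $F^{-1}$ to $\widehat S^{-1}$ remains.

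Our proof omits this route altogether. The matrix $-\rho P_2^{-1}$ is a block of $P_L^{-1}=(P_L^{-1}K)K^{-1}$. The troublesome block is therefore bounded by a known quantity plus a small multiple of itself, and this determines a bound for it. The block form of $P_L^{-1}K$ and the closing quadratic estimate are those of [10]. Absorbing a small term is the usual device behind the Banach perturbation lemma.

The statement needs one correction. The report [10] asserts the conclusion for all $\rho\ge\rho_0$ when $\delta\le1/\rho_0$, but proves it for $\rho=\rho_0$. With $\rho_0$ depending only on the constants in the hypotheses, the extension to all larger $\rho$ is false (section 4.1). We prove the conclusion whenever $\rho\ge\rho_0$ and $\delta\le(\rho\rho_0)^{-1/2}$. This includes the case proved in [10], and also all $\rho\ge\rho_0$ with $\delta\le1/\rho$. We recall seeing the theorem quoted in the latter form, and do not claim that repair as ours. Numbering and wording refer to the report; we have not compared it with the journal version.

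Block-triangular preconditioners for the Oseen problem were studied by Elman and Silvester [8], and through the field of values by Klawonn and Starke [9]. Later *FOV* analyses treat magnetohydrodynamics [11], poroelasticity [1], thermal convection [2] and Stokes–Darcy flow [4]. Ma, Hu, Hu and Xu [11] remove the scaling parameters in their setting by a suitable choice of norms, and Corollary 4 below uses this idea. Chen and Greif [6] allow the origin to lie in the field of values when the skew-symmetric part is small. Their Schur complement estimate follows [10].

Section 2 fixes notation and reduces the problem to Euclidean norms. Section 3 contains the theorems and their proofs. Section 4 gives the example that limits the range of $\rho$ and the resulting GMRES bounds.

## 2 Preliminaries

### 2.1 Definitions and standard results

For a symmetric positive-definite matrix $W$, put $\|\mathbf z\|_W^2=\mathbf z^tW\mathbf z$, and let $\|M\|_W$ be the induced matrix norm. Norms without a subscript are Euclidean. The Euclidean norm of a block matrix is at least the norm of each block, and at most the sum of the norms of its blocks.

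**Definition 1** *For $\gamma,\Gamma>0$, we write $M\in\mathcal F_W(\gamma,\Gamma)$ if*

$$\mathbf z^tWM\mathbf z\ge\gamma\|\mathbf z\|_W^2\quad\text{for all real }\mathbf z,\qquad\text{and}\qquad\|M\|_W\le\Gamma.$$

The Cauchy–Schwarz inequality then gives $\gamma\le\Gamma$.

**Lemma 1** *Let $M'=W^{1/2}MW^{-1/2}$. Then $\|M\|_W=\|M'\|=\|M^t\|_{W^{-1}}$, and*

$$M\in\mathcal F_W(\gamma,\Gamma)\iff M'\in\mathcal F_I(\gamma,\Gamma)\iff M^t\in\mathcal F_{W^{-1}}(\gamma,\Gamma).$$

**Proof** Substitute $\mathbf z'=W^{1/2}\mathbf z$ to pass from $M$ to $M'$. The matrix $(M')^t=W^{-1/2}M^tW^{1/2}$ has the same norm and quadratic form as $M'$, and the same substitution with $W^{-1}$ in place of $W$ relates it to $M^t$. $\square$

### 2.2 Norm and field-of-values equivalence

We use the terminology of [10].

**Definition 2** *Two families of nonsingular matrices $X,Z$ are* norm equivalent, *written $X\sim_WZ$, if $\|XZ^{-1}\|_W$ and $\|ZX^{-1}\|_W$ are bounded independently of $n$. They are* FOV-equivalent, *written $X\approx_WZ$, if $XZ^{-1}\in\mathcal F_W(\gamma,\Gamma)$ with $\gamma,\Gamma$ independent of $n$.*

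In the proofs we may take $H=I$. To see this, replace $K$ and each preconditioner $P$ by $H^{-1/2}KH^{-1/2}$ and $H^{-1/2}PH^{-1/2}$. This preserves their block forms. The products $P^{-1}K$, $P_1^{-1}F$ and $P_2^{-1}\widehat S$ change as in Lemma 1, with $W=H,H_1,H_2$ respectively. The products $KP^{-1}$ and $PK^{-1}$ change in the same way with $W=H^{-1}$.

When $H=I$, conditions (1.2) bound the extreme singular values of $K$, and (1.3) implies $\|F\mathbf x\|\ge C_3\|\mathbf x\|$. Thus

$$\|B\|\le\|K\|\le C_1,\qquad\|K^{-1}\|\le C_2^{-1},\qquad\|F^{-1}\|\le C_3^{-1}.\tag{2.1}$$

The main proof uses no other information about $K$.

## 3 Saddle-point preconditioners

### 3.1 Norm-equivalent preconditioners

We first record the elementary companion result [10, Thm 10]. It is not needed later.

**Theorem 2** *Let (1.2) hold and let $P_i\sim_{H_i^{-1}}H_i$ for $i=1,2$. Then $P\sim_{H^{-1}}K$ for each of*

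$$P=\begin{pmatrix}P_1&0\\0&P_2\end{pmatrix},\qquad\begin{pmatrix}P_1&0\\B&P_2\end{pmatrix},\qquad\begin{pmatrix}P_1&B^t\\0&P_2\end{pmatrix}.$$

**Proof** Take $H=I$. Then $K^{\pm1}$, $P_1^{\pm1}$, $P_2^{\pm1}$ and $B$ are bounded independently of $n$, and it suffices to bound $P^{\pm1}$. In

$$\begin{pmatrix}P_1&0\\B&P_2\end{pmatrix}=\begin{pmatrix}P_1&0\\0&I\end{pmatrix}\begin{pmatrix}I&0\\B&I\end{pmatrix}\begin{pmatrix}I&0\\0&P_2\end{pmatrix},$$

each factor and its inverse are bounded. The other two cases follow by dropping the middle factor and by transposing. $\square$

### 3.2 *FOV*-equivalent preconditioners

Let $\beta_1,\beta_2$ be the constants in the *FOV*-equivalence of $P_2$ and $\widehat S$, and define

$$\kappa=\frac{C_1}{C_2}\ge1,\qquad c=2\Big(\frac{C_1}{C_3}+\kappa\beta_2\Big),\qquad\rho_0=\frac{1+c^2}{\beta_1}.\tag{3.1}$$

**Theorem 3** *Let (1.2), (1.3) hold, let $P_L$ be given by (1.4), and suppose that $P_2^{-1}\widehat S\in\mathcal F_{H_2}(\beta_1,\beta_2)$. If*

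$$\rho\ge\rho_0\qquad\text{and}\qquad\delta:=\|P_1^{-1}F-I\|_{H_1}\le(\rho\rho_0)^{-1/2},$$

*then*

$$P_L^{-1}K\in\mathcal F_H\big(\tfrac12,\,3\rho\beta_2\big).$$

*In particular, $P_L^{-1}\approx_HK^{-1}$ when $\beta_1,\beta_2,\rho$ are independent of $n$.*

**Proof** Take $H=I$. Since $\rho_0\ge2c/\beta_1\ge4\kappa$, we have $\delta\le\kappa\delta\le\kappa/\rho_0\le\frac14$. With $E=P_1^{-1}F-I$ and $N=P_2^{-1}\widehat S$,

$$P_L^{-1}=\begin{pmatrix}P_1^{-1}&0\\ \rho P_2^{-1}BP_1^{-1}&-\rho P_2^{-1}\end{pmatrix},\qquad
M:=P_L^{-1}K=\begin{pmatrix}I+E&G\\ Y&\rho N\end{pmatrix},\tag{3.2}$$

where $G=(I+E)F^{-1}B^t$ and $Y=\rho P_2^{-1}BE$.

The second block row of $P_L^{-1}=MK^{-1}$ shows that $-\rho P_2^{-1}$ is a block of $(Y\ \ \rho N)K^{-1}$. Hence, by (2.1),

$$\|Y\|\le C_1\delta\,\|\rho P_2^{-1}\|\le\kappa\delta\,\big(\|Y\|+\rho\beta_2\big).\tag{3.3}$$

As $\kappa\delta\le\frac14$, this gives $\|Y\|\le2\kappa\beta_2\rho\delta$. Also $\|G\|\le2C_1/C_3$ by (2.1). Both $1$ and $\rho\delta$ are at most $(\rho/\rho_0)^{1/2}$, so $t:=\|G\|+\|Y\|$ satisfies $t\le c(\rho/\rho_0)^{1/2}$. Therefore

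$$1+t^2\le(1+c^2)\rho/\rho_0=\rho\beta_1.$$

For $\mathbf z^t=(\mathbf x^t,\mathbf y^t)$ we now obtain

$$\begin{aligned}\mathbf z^tM\mathbf z&\ge\tfrac34\|\mathbf x\|^2-t\|\mathbf x\|\|\mathbf y\|+(1+t^2)\|\mathbf y\|^2\\
&=\tfrac12\|\mathbf x\|^2+\|\mathbf y\|^2+\big(\tfrac12\|\mathbf x\|-t\|\mathbf y\|\big)^2\ \ge\ \tfrac12\|\mathbf z\|^2.\end{aligned}$$

Finally, $\|M\|\le\frac54+t+\rho\beta_2\le2(1+t^2)+\rho\beta_2\le3\rho\beta_2$. $\square$

**Remark 1** *Taking $\rho=\rho_0$ gives the case $\delta\le1/\rho_0$ proved in [10, Thm 13]. Taking $P_1=F$ gives [10, Thm 11] for all $\rho\ge\rho_0$. The additional hypothesis $P_1^{-1}\approx_{H_1}F^{-1}$ of [10, Thm 13] is not needed. The upper bound must grow linearly with $\rho$, because $\|\rho N\|\ge\rho\beta_1$.*

**Remark 2** *Coercivity enters only through the bound $\|F^{-1}B^t\|\le C_1/C_3$, written here for $H=I$. For nonsingular $F$, definite or not, any other bound on $\|F^{-1}B^t\|$ may replace $C_1/C_3$ in (3.1). Some such bound is necessary when $\delta\le\frac14$, since $\|F^{-1}B^t\|=\|(I+E)^{-1}G\|\le\frac43\|M\|$.*

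Under the condition $\delta\le1/\rho_0$ of [10], every $\rho$ is admissible if the inner product is allowed to depend on $\rho$. Put

$$W_\rho=\operatorname{diag}\big(H_1,\,(\rho_0/\rho)H_2\big),\qquad\gamma_\rho=\tfrac12\min\{1,\rho/\rho_0\},\qquad\Gamma_\rho=3\beta_2\max\{\rho,\rho_0\}.$$

**Corollary 4** *Let (1.2), (1.3) hold, let $P_2^{-1}\widehat S\in\mathcal F_{H_2}(\beta_1,\beta_2)$, and let $\|P_1^{-1}F-I\|_{H_1}\le1/\rho_0$. Then $P_L^{-1}K\in\mathcal F_{W_\rho}(\gamma_\rho,\Gamma_\rho)$ for every $\rho>0$.*

**Proof** Take $H=I$ and write $W=W_\rho$. In (3.2), the first block row of $M$ does not depend on $\rho$ and the second is proportional to $\rho$. So $WM$ equals the matrix $M_0$ obtained for $\rho=\rho_0$, to which Theorem 3 applies. Thus

$$\mathbf z^tWM\mathbf z\ge\tfrac12\|\mathbf z\|^2\ge\gamma_\rho\|\mathbf z\|_W^2,\qquad
\|M\|_W=\|W^{-1/2}M_0W^{-1/2}\|\le3\rho_0\beta_2\|W^{-1}\|=\Gamma_\rho.\qquad\square$$

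The results for right preconditioning, which correspond to [10, Thms 12, 14], follow by transposition.

**Theorem 5** *Let (1.2), (1.3) hold, let $P_R$ be given by (1.4), and suppose that $\widehat SP_2^{-1}\in\mathcal F_{H_2^{-1}}(\beta_1,\beta_2)$. Put $\delta=\|FP_1^{-1}-I\|_{H_1^{-1}}$.*

*(i) If $\rho\ge\rho_0$ and $\delta\le(\rho\rho_0)^{-1/2}$, then $KP_R^{-1}\in\mathcal F_{H^{-1}}(\frac12,3\rho\beta_2)$.*

*(ii) If $\delta\le1/\rho_0$, then $KP_R^{-1}\in\mathcal F_{W_\rho^{-1}}(\gamma_\rho,\Gamma_\rho)$ for every $\rho>0$.*

**Proof** The matrix $K^t$ has the form (1.1) with leading block $F^t$, and satisfies (1.2), (1.3) with the same constants. The matrix $P_R^t$ is the preconditioner $P_L$ built from $P_1^t$ and $P_2^t$, and $BP_1^{-t}B^t=\widehat S^t$. By Lemma 1,

$$P_2^{-t}\widehat S^t\in\mathcal F_{H_2}(\beta_1,\beta_2),\qquad\|P_1^{-t}F^t-I\|_{H_1}=\delta.$$

Apply Theorem 3 for (i), or Corollary 4 for (ii), to $P_R^{-t}K^t=(KP_R^{-1})^t$, and use Lemma 1 again. $\square$

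## 4 Applications

### 4.1 Example: the admissible range of $\rho$

Let the two blocks have the same size, let $0<\delta\le1$, and take

$$H=I,\qquad F=B=P_2=I,\qquad P_1=(1+\delta)^{-1}I.$$

The singular values of $K$ are $(\sqrt5\pm1)/2$, so (1.2), (1.3) hold with $C_1=2$, $C_2=\frac12$, $C_3=1$. Moreover,

$$P_1^{-1}F=P_2^{-1}\widehat S=(1+\delta)I\in\mathcal F_I(1,2),\qquad\|P_1^{-1}F-I\|=\delta.$$

The stability, coercivity and equivalence hypotheses of [10, Thm 13] thus hold with constants independent of $n$ and $\delta$. We have

$$P_L^{-1}K=\begin{pmatrix}(1+\delta)I&(1+\delta)I\\ \rho\delta I&\rho(1+\delta)I\end{pmatrix}.$$

For a unit vector $\mathbf e$ and $\mathbf z^t=(\mathbf e^t,-\frac\delta4\mathbf e^t)$,

$$\mathbf z^tP_L^{-1}K\mathbf z=(1+\delta)\Big(1-\frac\delta4\Big)-\frac{\rho\delta^2}4+\frac{(1+\delta)\rho\delta^2}{16}\le2-\frac{\rho\delta^2}8.$$

This is negative once $\rho\delta^2>16$. The same holds for $KP_R^{-1}$, which here is the transpose of $P_L^{-1}K$.

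Given any proposed $\rho_0$, the choice $\delta=\min\{1,1/\rho_0\}$ therefore destroys *FOV*-equivalence in the $H$-inner product for all large $\rho$. Likewise, no condition $\delta\le C\rho^{-a}$ with $a<\frac12$ suffices for all large $\rho$. The exponent in Theorems 3 and 5(i) is optimal.

One could instead read the statement in [10] as allowing $\rho_0$ to depend on $P_1$ itself. In that reading it follows from our results. If $P_1=F$ for every $n$, Theorems 3 and 5 apply for all $\rho\ge\rho_0$. Otherwise the proviso $\delta\le1/\rho_0$ fails for large $\rho_0$, and the statement is vacuous.

### 4.2 Convergence of GMRES

If $M\in\mathcal F_W(\gamma,\Gamma)$, the residuals of GMRES applied to $M$ in the $W$-inner product satisfy [7]

$$\|\mathbf r^k\|_W\le\big(1-\gamma^2/\Gamma^2\big)^{k/2}\|\mathbf r^0\|_W.$$

Under the hypotheses of Theorem 3 or Theorem 5(i), this holds with $\gamma/\Gamma=1/(6\rho\beta_2)$, in the $H$- or $H^{-1}$-inner product respectively.

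Under the hypotheses of Corollary 4 or Theorem 5(ii), it holds with $\gamma/\Gamma=\gamma_\rho/\Gamma_\rho$, in the $W_\rho$- or $W_\rho^{-1}$-inner product. For $\rho\ge\rho_0$ this ratio is again $1/(6\rho\beta_2)$. For fixed $\rho,\beta_1,\beta_2$, the norms defined by $W_\rho$ and $H$ are equivalent uniformly in $n$. The mesh-independent convergence intended in [10] is thus recovered for every $\rho$, at the cost of weighting the second block of the inner product.

## 5 Conclusions

The *FOV* theorem of Loghin and Wathen follows from the three norm bounds (2.1), the inequality (3.3), and the completion of a square. No estimate of an inverse Schur complement, separate inf-sup condition for $B$, or spectral argument is needed. For stable $K$ with coercive $F$, and $P_2$ *FOV*-equivalent to $\widehat S$, the proof gives explicit constants throughout the range $\rho\ge\rho_0$, $\delta\le(\rho\rho_0)^{-1/2}$. In the original inner product, the dependence of this range on $\rho$ cannot be improved by more than a constant factor.
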